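# Large Covariance Matrices under Several Losses at Once: What Does It Cost Not to Choose?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear shrinkage supplies an optimal covariance matrix estimator for each of many loss functions. We determine how close a single estimator, of any kind, can come to being optimal for several of them at once. The data are Gaussian, $p/n\to c\neq1$, and the population eigenvalues stay in a compact subset of $(0,\infty)$ and have a limiting distribution. For $c<1$, we consider an infinite class of normalized losses that contains the Stein, Inverse Stein, and Log-Euclidean losses. The asymptotic minimax regret over this class is an explicit function of $c$. It behaves like $c^2/8$ near zero and increases to $2\sqrt2-\frac32-\frac12\log2\approx0.982$. The geometric mean of the Stein and Frobenius shrinkage formulas attains it, whereas the worst-case regret of the Log-Euclidean formula diverges as $c\uparrow1$. We also find the exact trade-off between the two Stein losses. For two distinct power losses, the minimax regret is finite if and only if $c<1$ and both exponents lie in $[-1,1]$. The main tool is a sharp comparison inequality for generalized Marčenko–Pastur laws.

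KEY WORDS: Minimax regret, nonlinear shrinkage, random matrix theory, superharmonic functions.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

From James and Stein (1961) onward, the decision theory of covariance matrices has proceeded by fixing a loss function and then looking for a good estimator. Ledoit and Wolf (2019) carry out this program in large dimensions for twelve named losses and two infinite families. But a published covariance matrix has many users. Some invert it, some do not, and some take its logarithm. It is natural to ask whether optimality for one loss at a time can be strengthened to near-optimality for many losses at once.

Ledoit and Wolf (2019) give two pieces of evidence on this question: an ordering of their seven shrinkage formulas, and simulations that score every formula under every loss. They suggest the Log-Euclidean formula as a compromise. In the spiked model, Donoho et al. (2018) had already shown that the optimal formula depends strongly on the loss. Later work gives limits of individual shrunk eigenvalues under various losses (Ding et al., 2024), convergence rates (Lin and Pan, 2024), and higher-order estimators (Bodnar et al., 2026). To our knowledge, this literature has neither a lower bound for an estimator that must serve two losses, nor a sharp bound, valid for all population spectra, on the cost of using the wrong formula. An analogous question in online forecasting is studied by Kleinberg et al. (2023).

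This paper provides both bounds, and they coincide. We work with Gaussian data under large-dimensional asymptotics. The *regret* of an estimator is its worst-case limiting excess risk over the formula tailored to the loss. For $c<1$, we compute the smallest regret that can be guaranteed simultaneously over a class of normalized losses running from the Stein loss to the Inverse Stein loss. The best compromise is the Symmetrized Stein formula of Ledoit and Wolf (2018), and the Log-Euclidean formula is strictly worse. The class cannot be enlarged by any further power loss without making the regret infinite. When $c>1$, no two distinct power losses can be reconciled at finite cost. The lower bounds cover all estimators, including those that are not rotation-equivariant and those that know the population eigenvalues.

The main difficulty is the maximization over all population spectra. Classical minimax theory does not settle it, because a regret is a difference of two risks, both of which depend on the spectrum. We show that infinitely dispersed spectra are least favorable. Such spectra were studied in fixed dimension by Takemura and Sheena (2002). Our proof borrows the method of superharmonic majorants from the theory of conjugate functions (Pichorides, 1972; Essén, 1984).

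Section 2 treats finite samples. Section 3 sets up the asymptotics and states the comparison inequality. Section 4 contains the main results for $c<1$, and Section 5 those for $c>1$. Section 6 gives numerical values, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Analysis in Finite Samples

### 2.1 Basic Setup

**Assumption 1.** *The rows of the $n\times p$ matrix $Y$ are i.i.d. $\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is positive definite, with eigenvalues $\tau_j$ and eigenvectors $v_j$.*

The sample covariance matrix is $S:=Y'Y/n=\sum_i\lambda_iu_iu_i'$. An *estimator* is any measurable function of $Y$ with positive definite values. We write its spectral decomposition as $\widetilde S=\sum_kd_ke_ke_k'$, and we do not require $e_k=u_k$.

### 2.2 Loss Functions and Their Shrinkage Formulas

Let $f(y):=y-1-\log y$. Our losses have the form

$$\mathcal L(\Sigma,\widetilde S)=\frac1p\sum_{j,k}(v_j'e_k)^2\,\ell(\tau_j,d_k).\tag{2.1}$$

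Let $\gamma$ be continuous and strictly monotone on $(0,\infty)$. The two infinite families of Ledoit and Wolf (2019) are the Generalized Frobenius losses, with $\ell(t,d)\propto[\gamma(t)-\gamma(d)]^2$, and the Generalized Kullback–Leibler losses, with $\gamma>0$ and $\ell(t,d)\propto f(\gamma(t)/\gamma(d))$. We call both kinds *$\gamma$-losses*. To compare them, we need a common scale.

**Definition 2.1 (Power losses).** *For $\alpha\in\mathbb R$, the loss $\mathcal L^\alpha$ is given by*

$$\ell_\alpha(t,d):=\alpha^{-2}f\big((t/d)^\alpha\big)\quad(\alpha\ne0),\qquad \ell_0(t,d):=\tfrac12\log^2(t/d).$$

Each $\ell_\alpha$ is equivalent to $\frac12\log^2(t/d)$ as $t/d\to1$. The Stein loss is $\mathcal L^{-1}$, the Inverse Stein loss is $\mathcal L^1$, and $\mathcal L^0$ is half the Log-Euclidean loss.

**Definition 2.2 (Moderate losses).** *Let $\gamma\in C^2$ satisfy $\gamma'\neq0$ and $0\le-t\gamma''(t)/\gamma'(t)\le2$ for all $t>0$. The class $\mathcal M$ consists of all losses of the following two types.*

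*a. $\ell(t,d)=[\gamma(t)-\gamma(d)]^2/(2\kappa^2)$, where $\kappa:=\sup_t|t\gamma'(t)|<\infty$.*

*b. $\ell(t,d)=f(\gamma(t)/\gamma(d))/\kappa^2$, where $\gamma>0$ and $\kappa:=\sup_t|t\gamma'(t)/\gamma(t)|$.*

This class contains $\mathcal L^\alpha$ for $|\alpha|\le1$. It also contains, for example, the normalized Frobenius loss for every ridge-regularized inverse, $\gamma(t)=1/(t+\lambda)$ with $\lambda>0$.

For a probability measure $\mu$ with compact support in $(0,\infty)$, define

$$M(\mu):=\gamma^{-1}\Big(\int\gamma\,d\mu\Big),\qquad A(\mu):=\int t\,d\mu,\qquad B(\mu):=\Big(\int t^{-1}d\mu\Big)^{-1}.$$

For $\mathcal L^\alpha$, the mean $M$ is the power mean $M_\alpha$. The Frobenius, Fréchet, Log-Euclidean, and Stein shrinkage formulas are $A=M_1$, $M_{1/2}$, $M_0$, and $B=M_{-1}$, respectively. The Symmetrized Stein formula is $\sqrt{AB}$.

**Proposition 2.1.** *Every $\gamma$-loss satisfies*

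$$\int\ell(t,d)\,d\mu(t)=\int\ell(t,M(\mu))\,d\mu(t)+\ell(M(\mu),d).\tag{2.2}$$

*Every moderate loss also satisfies*

$$B(\mu)\le M(\mu)\le A(\mu)\qquad\text{and}\qquad\ell(t,d)\le f\big(\max\{t/d,d/t\}\big).\tag{2.3}$$

**Proof.** Identity (2.2) follows by expanding both sides. Whichever of $\pm\gamma$ is increasing is concave in $t$ and convex in $1/t$. Jensen's inequality then gives the first part of (2.3).

Let $y:=|\log(t/d)|$. For type a, we have $\ell\le y^2/2\le f(e^y)$. For type b, one of $\gamma(t)$ and $\gamma(1/t)$ is positive, increasing, and concave, which forces $\kappa\le1$. Hence $\ell\le f(e^{\kappa y})/\kappa^2\le f(e^y)$ by the exponential series. ∎

### 2.3 A Bound for Arbitrary Estimators

Fix $D:=\mathsf{Diag}(\tau_1,\dots,\tau_p)$ and put a prior on $\Sigma=ODO'$ by letting $O$ be Haar distributed on the orthogonal group. Let $v_j$ be the $j$th column of $O$, and set

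$$\bar\mu_i:=\sum_j\mathbb E\big[(u_i'v_j)^2\mid Y\big]\,\delta_{\tau_j}.$$

**Proposition 2.2.** *Under Assumption 1 and this prior, every estimator and every loss (2.1) with continuous $\ell\ge0$ satisfy*

$$\mathbb E\big[\mathcal L(\Sigma,\widetilde S)\mid Y\big]\ge\frac1p\sum_i\inf_{d>0}\int\ell(t,d)\,d\bar\mu_i(t).$$

**Proof.** The posterior density of $O$ is proportional to $\exp(-\frac n2\sum_i\lambda_iu_i'\Sigma^{-1}u_i)$. It is invariant under left multiplication by each reflection $\mathbb I-2u_iu_i'$. Therefore $\mathbb E[v_jv_j'\mid Y]$ is diagonal in the basis $(u_i)$. The posterior risk thus equals $p^{-1}\sum_{i,k}(u_i'e_k)^2\int\ell(t,d_k)\,d\bar\mu_i(t)$, and $\sum_k(u_i'e_k)^2=1$. ∎

The proposition applies to a weighted sum of two losses. By (2.2), the cost of serving both is then governed by the distance between two means of the same measure. We next find out how large this distance can be.

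## 3 Large-Dimensional Asymptotic Framework

### 3.1 Assumptions and Known Results

Let $\mathcal H$ be the set of probability measures whose support is a finite union of compact, possibly degenerate, intervals in $(0,\infty)$.

**Assumption 2 (Dimension).** *The ratio $p/n$ converges to $c\in(0,1)\cup(1,\infty)$.*

**Assumption 3 (Population).** *The matrices $\Sigma_n$ are nonrandom. Their eigenvalues lie in some interval $[\underline h,\overline h]\subset(0,\infty)$, and their empirical spectral distributions converge weakly to some $H\in\mathcal H$.*

We use three published results.

*(R1) Silverstein (1995); Silverstein and Choi (1995).* The sample spectral distribution converges almost surely to a compactly supported law $F$. Its Stieltjes transform satisfies

$$m(z)=\int\frac{dH(t)}{t[1-c-czm(z)]-z}\qquad(z\in\mathbb C^+)$$

and extends continuously to $\mathbb R\setminus\{0\}$. On $(0,\infty)$, the law $F$ has density $\operatorname{Im}m/\pi$. If $c<1$, its support excludes zero. If $c>1$, it has an atom of mass $1-1/c$ at zero.

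It is convenient to work with

$$w(z):=c\,[1+zm(z)]=c\int\frac{\lambda\,dF(\lambda)}{\lambda-z}.$$

We call the open set $\mathcal B:=\{x>0:\operatorname{Im}w(x)>0\}$ the *bulk*. It carries all the mass of $F$ on $(0,\infty)$.

*(R2) Ledoit and Péché (2011).* Almost surely, the measure $\Theta_n:=p^{-1}\sum_{i,j}(u_i'v_j)^2\delta_{(\lambda_i,\tau_j)}$ converges weakly to $\Theta(dx,dt):=\mu_x(dt)F(dx)$. The *overlap laws* $\mu_x$ are

$$\mu_x(dt)=\frac{cxt\,H(dt)}{|t[1-w(x)]-x|^2}\quad(x\in\mathcal B),\qquad \mu_0(dt)=\frac{H(dt)}{(1-1/c)(1+m_0t)}\quad(c>1),\tag{3.1}$$

where $m_0>0$ is the unique solution of $c\int m_0t/(1+m_0t)\,dH(t)=1$.

*(R3) Ledoit and Wolf (2015).* The empirical distribution $\widehat H_n$ of the QuEST estimates of the population eigenvalues converges weakly to $H$, almost surely.

Write $M(x),A(x),B(x)$ for the means of $\mu_x$. A shrinkage function $\varphi$ has limiting loss $\int\ell(t,\varphi(x))\,d\Theta$. By (2.2), this equals

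$$\mathcal L_*(H)+\int\ell\big(M(x),\varphi(x)\big)\,dF(x),\qquad\text{where}\quad\mathcal L_*(H):=\int\ell(t,M(x))\,d\Theta.\tag{3.2}$$

Thus $\mathcal L_*(H)$ is the optimal limiting loss of Ledoit and Wolf (2019).

The following identities are essentially those of Ledoit and Péché (2011), and Appendix A.1 rederives them. On the bulk, $|w|\le\sqrt c$ and

$$A=\frac{x}{|1-w|^2},\qquad B=\frac{x}{1+c-2\operatorname{Re}w},\qquad \frac AB=1+r(w),\quad\text{where}\quad r(w):=\frac{c-|w|^2}{|1-w|^2}.\tag{3.3}$$

### 3.2 Which Overlap Laws Can Occur?

**Theorem 3.1.** *Let $c<1$ and $\mu\in\mathcal H$. There exist $H\in\mathcal H$ and a point $x$ in its bulk with $\mu_x=\mu$ if and only if*

$$A(\mu)/B(\mu)<1/(1-c).$$

All moderate formulas therefore agree to within a factor $1/(1-c)$ on the bulk, and this factor is sharp. At a single eigenvalue there is no other constraint. The joint behavior of all eigenvalues is much more restricted, as we now show.

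### 3.3 A Comparison Inequality

Let $\mathbb D_c:=\{w:|w|\le\sqrt c,\ \operatorname{Im}w\ge0\}$. Let $H_N$ be the log-uniform law, with density $1/(Nt)$ on $[1,e^N]$.

**Theorem 3.2.** *Let $c<1$. Let $g$ be continuous on $\mathbb D_c$, and suppose that $g(w)\operatorname{Im}w$ is superharmonic in the interior. Then, for every $H\in\mathcal H$,*

$$\boxed{\int g(w(x))\,dF(x)\le\frac1c\int_0^cg(s)\,ds.}\tag{3.4}$$

*For $H=H_N$, the law of $w(x)$ under $F$ converges to the uniform law on $[0,c]$ as $N\to\infty$. In particular, (3.4) is sharp.*

Regrets are functions of $r(w)$ that vanish to second order on the arc $|w|=\sqrt c$, and they do not satisfy the hypothesis of Theorem 3.2. However, they have majorants that satisfy it and agree with them on $[0,c]$. This yields the next result.

**Theorem 3.3.** *Let $c<1$. Let $\psi\in C^1[0,\infty)$ be nondecreasing, with $\psi'(r)/r$ nonincreasing on $(0,\infty)$. Then*

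$$\sup_{H\in\mathcal H}\int\psi\big(r(w(x))\big)\,dF(x)=\frac1c\int_0^c\psi\Big(\frac{c-s^2}{(1-s)^2}\Big)\,ds.$$

## 4 Optimal Estimators for Several Losses

Throughout this section, Assumptions 1–3 hold with $c<1$.

**Definition 4.1.** *For a sequence of estimators $\widetilde S=(\widetilde S_n)$, a loss $\mathcal L$, and a class of losses $\mathcal F$, let*

$$\mathsf{Reg}(\widetilde S,\mathcal L):=\sup_{(\Sigma_n)}\ \limsup_{n\to\infty}\big\{\mathbb E\,\mathcal L(\Sigma_n,\widetilde S_n)-\mathcal L_*(H)\big\},\qquad \Pi(\mathcal F,c):=\inf_{\widetilde S}\sup_{\mathcal L\in\mathcal F}\mathsf{Reg}(\widetilde S,\mathcal L).$$

*The first supremum runs over all sequences satisfying Assumption 3, with any $H$, $\underline h$, and $\overline h$.*

### 4.1 A Path of Shrinkage Formulas

For $\omega\in[0,1]$ and $r\ge0$, let $\xi_\omega(r)$ be the nonnegative solution of

$$(1+\omega\xi)\big(1+(1-\omega)\xi\big)=1+r.$$

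Writing $\xi=\xi_\omega(r(w(x)))$, define

$$\varphi_\omega(x):=B(x)\,(1+\omega\xi)=\frac{A(x)}{1+(1-\omega)\xi}.\tag{4.1}$$

Then $\varphi_0=B$, $\varphi_{1/2}=\sqrt{AB}$, and $\varphi_1=A$.

Let $\widehat w_n$ be the function $w$ associated with $(p/n,\widehat H_n)$. Substituting $(p/n,\widehat w_n)$ for $(c,w)$ in (3.3) and (4.1) defines a function $\widehat\varphi_{n,\omega}$ on all of $(0,\infty)$. The resulting feasible estimator is

$$\widehat S_{n,\omega}:=\sum_i\widehat\varphi_{n,\omega}(\lambda_i)\,u_iu_i'.$$

For $\omega=1/2$, this is the Symmetrized Stein estimator of Ledoit and Wolf (2018).

### 4.2 The Exact Price

We first fix the spectrum. Let $\Delta(H,c):=\int f\big(\sqrt{A/B}\big)\,dF$. Since $\mu_x$ and $H$ have the same support, this number is positive unless $H$ is a point mass.

**Theorem 4.1 (Fixed spectrum).** *Let $H\in\mathcal H$.*

*a. For every $\mathcal L\in\mathcal M$ and every sequence $(\Sigma_n)$ with limit $H$,*

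$$\lim_n\mathbb E\,\mathcal L(\Sigma_n,\widehat S_{n,1/2})-\mathcal L_*(H)\le\Delta(H,c),$$

*with equality for $\mathcal L^{-1}$ and $\mathcal L^1$.*

*b. For every sequence of estimators, there is a sequence $(\Sigma_n)$ with limit $H$ such that*

$$\liminf_n\frac12\sum_{\alpha=\pm1}\big\{\mathbb E\,\mathcal L^\alpha(\Sigma_n,\widetilde S_n)-\mathcal L_*^\alpha(H)\big\}\ge\Delta(H,c).$$

**Theorem 4.2 (All spectra).** *We have $\Pi(\mathcal M,c)=\Pi(\{\mathcal L^{-1},\mathcal L^1\},c)=\Delta(c)$, where*

$$\boxed{\Delta(c):=\frac1c\int_0^cf\Big(\frac{\sqrt{1+c-2s}}{1-s}\Big)\,ds.}$$

*The estimator $\widehat S_{n,1/2}$ attains this value. Explicitly,*

$$c\,\Delta(c)=2\sqrt{1+c}-(2+\arcsin c)\sqrt{1-c}-\frac{3c}2-\frac{1+c}4\log(1+c)-\frac{3(1-c)}4\log(1-c).\tag{4.2}$$

*The function $\Delta$ is increasing, $\Delta(c)\sim c^2/8$ as $c\downarrow0$, and $\Delta(c)\to2\sqrt2-\frac32-\frac12\log2$ as $c\uparrow1$.*

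Serving all of $\mathcal M$ thus costs no more than serving the two Stein losses. A user who cares more about one of these two can move along the path (4.1). Define

$$\psi_\omega(r):=f\big(1+\omega\xi_\omega(r)\big),\qquad J_c(\omega):=\frac1c\int_0^c\psi_\omega\Big(\frac{c-s^2}{(1-s)^2}\Big)\,ds.$$

Note that $J_c(0)=0$ and $J_c(1/2)=\Delta(c)$.

**Theorem 4.3 (Trade-off).** *For every $\omega\in[0,1]$,*

$$\mathsf{Reg}(\widehat S_\omega,\mathcal L^{-1})=J_c(\omega)\qquad\text{and}\qquad\mathsf{Reg}(\widehat S_\omega,\mathcal L^{1})=J_c(1-\omega).$$

*Conversely, for every sequence of estimators $\widetilde S$ there is an $\omega\in[0,1]$ such that $\mathsf{Reg}(\widetilde S,\mathcal L^{-1})\ge J_c(\omega)$ and $\mathsf{Reg}(\widetilde S,\mathcal L^1)\ge J_c(1-\omega)$.*

### 4.3 Other Candidates for a Compromise

Define

$$\Lambda(c):=\frac{2-c}c\log\frac1{1-c}-2,\qquad G(c):=\frac1c\int_0^cf(1+c-2s)\,ds.$$

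**Proposition 4.1.**

*a. For every $|\alpha|<1$, the excess Inverse Stein loss $\int f(A/M_\alpha)\,dF$ of the formula $M_\alpha$ tends to $\Lambda(c)$ along $H_N$. Moreover, $\Lambda(c)>\Delta(c)$, and $\Lambda(c)\to\infty$ as $c\uparrow1$.*

*b. Under Stein's loss, the worst-case fraction of the possible improvement on the sample covariance matrix that $\varphi_\omega$ achieves is*

$$\inf_{H\in\mathcal H}\Big\{1-\frac{\int f(\varphi_\omega/B)\,dF}{\int f(x/B)\,dF}\Big\}=1-\frac{J_c(\omega)}{G(c)}.$$

*For the Frobenius formula, $\omega=1$, this number is negative for every $c\in(0,1)$.*

Part a covers the Log-Euclidean and Fréchet formulas. Part b shows that optimal shrinkage for the wrong loss can be worse than no shrinkage.

**Remark 4.1.** The first inequality in display (2.3) of Ledoit and Wolf (2019) places the Fréchet formula above the Symmetrized Stein formula. It does not hold in general. For $\mu=0.99\,\delta_1+0.01\,\delta_{100}$, the two values are about $1.19$ and $1.42$. The failure also occurs asymptotically, for every $c\in(0,1)$. By (C.2) below, along $H_N$ the ratio $M_{1/2}/\sqrt{AB}$ converges in law to $\sqrt{1+c-2s}$, with $s$ uniform on $[0,c]$. The order is therefore reversed for a fraction of the eigenvalues that tends to one half. ∎

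### 4.4 The Range of Exponents Cannot Be Enlarged

**Theorem 4.4.** *Let $\alpha\ne\beta$. Then $\Pi(\{\mathcal L^\alpha,\mathcal L^\beta\},c)$ is finite if and only if $\alpha,\beta\in[-1,1]$. In the remaining cases, it is infinite even if $H$ is restricted to two-point laws.*

## 5 Singular Case: $p>n$

Definition 4.1 applies unchanged when $c>1$. The null space of $S$ now occupies a positive fraction of the dimensions, and its overlap law is subject to no constraint like that of Theorem 3.1.

**Theorem 5.1.** *Let Assumptions 1–3 hold with $c>1$.*

*a. Every $\mu\in\mathcal H$ equals $\mu_0$ for some $H\in\mathcal H$.*

*b. For all $\alpha\neq\beta$, we have $\Pi(\{\mathcal L^\alpha,\mathcal L^\beta\},c)=\infty$, even if $H$ is restricted to two-point laws.*

The price of serving all moderate losses is thus below $0.982$ for every $c<1$ and infinite for every $c>1$.

## 6 Numerical Illustration

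Table 6.1 evaluates the constants of Section 4. No simulation is involved.

| $c$ | 0.1 | 0.5 | 0.9 | 0.99 | $\uparrow1$ |
|---|---|---|---|---|---|
| $\Delta(c)$: minimax regret | 0.0013 | 0.0458 | 0.320 | 0.693 | 0.982 |
| $\Lambda(c)$: lower bound for the Log-Euclidean formula | 0.0018 | 0.0794 | 0.814 | 2.698 | $\infty$ |
| $J_c(1)$: Frobenius formula under Stein's loss | 0.0054 | 0.2041 | 1.823 | 5.682 | $\infty$ |
| $G(c)$: smallest excess Stein loss of $S$ | 0.0017 | 0.0452 | 0.195 | 0.285 | 0.307 |

Table 6.1: Extremal limiting excess losses.

Where $\Delta(c)>G(c)$, even the minimax compromise loses to the sample covariance matrix under Stein's loss for some spectra. By Proposition 4.1, this is avoided exactly when $J_c(\omega)\le G(c)$.

Theorem 4.1 predicts that the Symmetrized Stein estimator has the same excess under both Stein losses. The simulations of Ledoit and Wolf (2019, Table 6.1), with $p=100$ and $n=200$, agree. The two excesses there are $0.168-0.154$ and $0.171-0.157$, both equal to $0.014$.

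## 7 Conclusion

For Gaussian data under large-dimensional asymptotics, we have

- computed, for $c<1$, the minimax regret over all moderate losses, and identified an estimator that attains it;
- found, for $c<1$, the complete trade-off between the Stein and Inverse Stein losses;
- shown that two distinct power losses can be served at finite cost exactly when $c<1$ and both exponents lie in $[-1,1]$.

A statistician with $p<n$ who does not know which moderate loss will be applied has good reason to report the Symmetrized Stein estimator. With $p>n$ and no bound on the condition number, no comparable guarantee exists. We have not treated $c=1$. Our upper bounds also take the limit in $n$ before the supremum over spectra, so they are not uniform finite-sample bounds.

## A Proofs of the Results in Section 3

### A.1 Preliminaries

For $z\in\mathbb C^+$, let $\sigma(z):=z/(1-w(z))$. The function $-1/\sigma$ is the Stieltjes transform of the probability measure $(1-c)\delta_0+cF$, so $\sigma(z)\in\mathbb C^+$. The equation in (R1) becomes

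$$w=c\int\frac{t\,dH(t)}{t-\sigma},\qquad z=X(\sigma):=\sigma\Big(1-c\int\frac{t\,dH(t)}{t-\sigma}\Big).\tag{A.1}$$

Taking imaginary parts gives

$$\operatorname{Im}w=\operatorname{Im}\sigma\cdot c\int\frac{t\,dH}{|t-\sigma|^2},\qquad \operatorname{Im}X(\sigma)=\operatorname{Im}\sigma\,\Big(1-c\int\frac{t^2\,dH}{|t-\sigma|^2}\Big).\tag{A.2}$$

Thus $c\int t^2|t-\sigma|^{-2}dH<1$ for $z\in\mathbb C^+$, and Cauchy–Schwarz gives $|w|<\sqrt c$. By continuity, $|w|\le\sqrt c$ on $(0,\infty)$.

Now let $x\in\mathcal B$. Then $\sigma(x)\in\mathbb C^+$, and (A.1)–(A.2) persist by continuity, so $c\int t^2|t-\sigma|^{-2}dH=1$. Put $a:=x/|1-w|^2=\operatorname{Im}\sigma/\operatorname{Im}w$. Formula (3.1) reads

$$\mu_x(dt)=\frac{c\,a\,t}{|t-\sigma|^2}\,H(dt).\tag{A.3}$$

By (A.2), this measure has mass one and mean $A=a$. Integrating $|t-\sigma|^2/t$ against it gives

$$A-2\operatorname{Re}\sigma+|\sigma|^2/B=cA.$$

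Since $|\sigma|^2=xA$ and $\operatorname{Re}\sigma=A(1-\operatorname{Re}w)$, we obtain (3.3).

**Lemma A.1.**

*a. If $X(\sigma)=x>0$ for some $\sigma\in\mathbb C^+$, then $x\in\mathcal B$ and $\sigma(x)=\sigma$.*

*b. Suppose that the functions $X_k$ associated with a sequence of concentrations and population laws converge locally uniformly on $\mathbb C^+$ to a nonconstant function $X_\infty$. Let $X_\infty(\sigma)=x>0$ with $\sigma\in\mathbb C^+$, and let $x_k\to x$. Then $x_k$ is eventually in the $k$th bulk, and $\sigma_k(x_k)\to\sigma$.*

**Proof.** For $z\in\mathbb C^+$, the equation $X(\sigma)=z$ has only one solution in $\mathbb C^+$. Indeed, two distinct solutions would satisfy $1=c\int t^2(t-\sigma)^{-1}(t-\sigma')^{-1}dH$, which contradicts (A.2) and Cauchy–Schwarz.

In part a, the open mapping theorem therefore gives $\sigma(x+i\eta)\to\sigma$ as $\eta\downarrow0$. Hence $w(x)=1-x/\sigma\in\mathbb C^+$. Part b follows from Hurwitz's theorem and part a. ∎

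The lemma and the bound $|w|\le\sqrt c$ also hold, with the same proofs, when the population law has an atom at zero.

### A.2 Proof of Theorem 3.1

Direct expansion gives

$$\frac c{1-c}-r(w)=\frac{|w-c|^2}{(1-c)\,|1-w|^2}.\tag{A.4}$$

This is positive for nonreal $w$, which proves necessity.

Conversely, let $\mu$ have means $A$ and $B$ with $B>(1-c)A$. Since

$$\int\frac{|t-\sigma|^2}t\,d\mu=A-B+\frac{|\sigma-B|^2}B,$$

we can choose $\sigma\in\mathbb C^+$ so that this integral equals $cA$. Then $H(dt):=|t-\sigma|^2(cAt)^{-1}\mu(dt)$ belongs to $\mathcal H$, and $c\int t(t-\sigma)^{-1}dH=1-\bar\sigma/A$. Hence $x:=X(\sigma)=|\sigma|^2/A$ is positive. Lemma A.1 and (A.3) give $x\in\mathcal B$ and $\mu_x=\mu$. ∎

### A.3 Proof of Theorem 3.2

The function $w$ is continuous on the closed upper half-plane and maps $\mathbb C^+$ into the interior of $\mathbb D_c$. For $\phi\in[0,\pi]$, set

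$$I(\phi):=\int_0^\infty g\big(w(\rho e^{i\phi})\big)\operatorname{Im}w(\rho e^{i\phi})\,\frac{d\rho}\rho.$$

We have

$$\operatorname{Im}w(\rho e^{i\phi})=c\rho\sin\phi\int\frac{\lambda\,dF(\lambda)}{|\lambda-\rho e^{i\phi}|^2}.\tag{A.5}$$

Because $w$ is bounded and $F$ has compact support in $(0,\infty)$, this is $O(\min\{\rho,1/\rho\})$ uniformly in $\phi$. So $I$ is continuous, and $I(\pi)=0$. By (R1), $I(0)=\pi c\int g(w)\,dF$.

The function $\zeta\mapsto g(w(e^\zeta))\operatorname{Im}w(e^\zeta)$ is superharmonic on the strip $0<\operatorname{Im}\zeta<\pi$. Integrating its mean-value inequality over horizontal translations shows that $\zeta\mapsto I(\operatorname{Im}\zeta)$ is superharmonic. Therefore $I$ is concave, and $I(0)/\pi\le I(\phi)/(\pi-\phi)$.

Let $\phi\uparrow\pi$. By (A.5) and dominated convergence,

$$c\int g(w)\,dF\le\int_0^\infty g(w(-\rho))\,w'(-\rho)\,d\rho=\int_0^cg(s)\,ds,$$

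since $w(-\rho)$ decreases from $c$ to $0$. This proves (3.4).

For $H=H_N$, (A.2) gives

$$\operatorname{Im}w=\frac cN\int_1^{e^N}\frac{\operatorname{Im}\sigma}{|t-\sigma|^2}\,dt\le\frac{\pi c}N.$$

For each integer $k\ge0$, let $g_k(w):=\operatorname{Im}(w^{k+1})/[(k+1)\operatorname{Im}w]$. This is a polynomial in $\operatorname{Re}w$ and $\operatorname{Im}w$, equal to $(\operatorname{Re}w)^k+O(\operatorname{Im}w)$. Both $g_k$ and $-g_k$ satisfy the hypothesis of the theorem, so (3.4) holds with equality for them. Hence $\int(\operatorname{Re}w)^kdF\to c^{-1}\int_0^cs^kds$ for every $k$. As $w$ is bounded, convergence in law follows. ∎

### A.4 Proof of Theorem 3.3

*Step 1: an auxiliary function.* Let

$$P(w):=\frac{c-|w|^2}{|1-w|^4},\qquad\text{so that}\qquad r(w)^2=(c-|w|^2)\,P(w).$$

We have

$$P(w)\operatorname{Im}w=\operatorname{Im}\frac1{(1-w)^2}-\operatorname{Im}\frac1{1-w}-(1-c)\frac{\operatorname{Im}w}{|1-w|^4}.$$

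The first two terms are harmonic. In polar coordinates centered at $1$, the Laplacian of the whole expression is found to be $-8(1-c)\operatorname{Im}w/|1-w|^6\le0$.

Let $\Phi$ be continuous, concave, and nondecreasing on $[0,\infty)$. It is an infimum of affine functions with nonnegative slopes. So $\Phi(P(w))\operatorname{Im}w$ is a continuous infimum of superharmonic functions, and is itself superharmonic. Theorem 3.2 thus applies to $g=\Phi\circ P$.

*Step 2: the choice of $\Phi$.* For $s\in[0,c]$, let $e(s):=s(1-s)/(c-s^2)$. The numerator of $e'(s)$ is $(s-c)^2+c(1-c)>0$, so $e$ increases from $0$ to $1$. Also,

$$(\log r)'(s)=\frac{2(1-e(s))}{1-s},\qquad(\log P)'(s)=\frac{2(2-e(s))}{1-s}.$$

Thus $r$ and $P$ are strictly increasing on $[0,c]$, with $r(0)=P(0)=c$. Define

$$\Phi(q):=\begin{cases}\psi(\sqrt{cq})&\text{if }0\le q\le c,\\ \psi(r(s))&\text{if }q=P(s)\text{ with }0\le s\le c,\\ \psi(r(c))&\text{if }q\ge P(c).\end{cases}$$

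On the first piece, $\Phi'(q)=\frac c2\,\psi'(y)/y$ with $y=\sqrt{cq}$. This is nonincreasing and ends at $\psi'(c)/2$. On the second piece,

$$\Phi'(P(s))=\frac{\psi'(r(s))}{r(s)}\cdot(c-s^2)\cdot\frac{1-e(s)}{2-e(s)}.$$

This is a product of three nonnegative nonincreasing factors. It starts at $\psi'(c)/2$ and ends at $0$. Hence $\Phi$ is continuous, concave, and nondecreasing.

*Step 3: majorization.* We claim that $\psi(r(w))\le\Phi(P(w))$ on $\mathbb D_c$. There are three cases.

- If $P(w)\le c$, then $r(w)\le\sqrt{cP(w)}$.
- If $P(w)\ge P(c)$, then $r(w)\le c/(1-c)=r(c)$ by (A.4).
- If $P(w)=P(s)$ with $s\in[0,c]$, then $P(|w|)\ge P(w)=P(s)$. This forces $|w|\ge s$, because $P$ is strictly increasing on $[0,c]$. Therefore $r(w)^2=(c-|w|^2)P(s)\le r(s)^2$.

The claim follows, and equality holds on $[0,c]$ by construction. Theorem 3.2 now gives $\int\psi(r(w))\,dF\le c^{-1}\int_0^c\psi(r(s))\,ds$. The laws $H_N$ attain this bound in the limit. ∎

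## B Two Risk Bounds

### B.1 The Risk of the Proposed Estimators

**Proposition B.1.** *Under Assumptions 1–3 with $c<1$, for every $\mathcal L\in\mathcal M$ and $\omega\in[0,1]$,*

$$\mathbb E\,\mathcal L(\Sigma_n,\widehat S_{n,\omega})\longrightarrow\mathcal L_*(H)+\int\ell(M,\varphi_\omega)\,dF.$$

**Proof.** Since $|\widehat w_n|\le\sqrt{p/n}$, for all large $n$ and all $x>0$,

$$\big(1+\sqrt{p/n}\big)^{-2}\le\widehat\varphi_{n,\omega}(x)/x\le\big(1-\sqrt{p/n}\big)^{-2}.\tag{B.1}$$

By (R3), the functions (A.1) associated with $(p/n,\widehat H_n)$ almost surely converge to $X$, locally uniformly. Lemma A.1 then gives $\widehat\varphi_{n,\omega}(x_n)\to\varphi_\omega(x)$ whenever $x_n\to x\in\mathcal B$.

The sample eigenvalues eventually lie in a fixed compact subset of $(0,\infty)$ (Bai and Yin, 1993). Since $F(\mathcal B)=1$, (R2) and the extended continuous mapping theorem give, almost surely,

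$$\mathcal L(\Sigma_n,\widehat S_{n,\omega})=\int\ell(t,\widehat\varphi_{n,\omega}(x))\,d\Theta_n\longrightarrow\int\ell(t,\varphi_\omega(x))\,d\Theta.$$

By (2.3) and (B.1), the loss is at most a constant times $p^{-1}\mathsf{Tr}(W+W^{-1})$, where $W:=\Sigma_n^{-1/2}S\Sigma_n^{-1/2}$. The diagonal entries of $W$ and $W^{-1}$ are distributed as $\chi^2_n/n$ and $n/\chi^2_{n-p+1}$. The loss is therefore bounded in $L^2$ for large $n$, so its expectation converges. Now apply (3.2). ∎

### B.2 The Risk of an Arbitrary Estimator

**Proposition B.2.** *Let Assumptions 1–2 hold, and let $H\in\mathcal H$. For $k=1,2$, let $\mathcal L^{(k)}$ be a $\gamma$-loss with kernel $\ell^{(k)}$ and mean $M^{(k)}$, and let $a_k\ge0$. For every sequence of estimators, there is a sequence $(\Sigma_n)$ satisfying Assumption 3 with limit $H$ such that*

$$\liminf_n\sum_ka_k\big\{\mathbb E\,\mathcal L^{(k)}(\Sigma_n,\widetilde S_n)-\mathcal L^{(k)}_*(H)\big\}\ge\int\inf_{d>0}\sum_ka_k\,\ell^{(k)}\big(M^{(k)}(x),d\big)\,dF(x).$$

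**Proof.** Fix diagonal matrices $D_n$ satisfying Assumption 3 with limit $H$, and use the prior of Section 2.3. Let

$$\Psi(\mu):=\inf_{d>0}\int\sum_ka_k\,\ell^{(k)}(t,d)\,d\mu(t).$$

For $\mu$ supported in $[\underline h,\overline h]$, the infimum may be restricted to that interval. So $\Psi$ is bounded and weakly continuous on such measures. We show that

$$\frac1p\sum_i\Psi(\bar\mu_i)\longrightarrow\int\Psi(\mu_x)\,dF(x)\quad\text{in probability}.\tag{B.2}$$

Since $\Psi$ is nonlinear, (R2) alone does not suffice. We must also rule out rapid oscillation of $\bar\mu_i$ in $i$.

*Step 1: an exact identity.* Let $h$ be continuous on $[\underline h,\overline h]$, and put $h_i:=\int h\,d\bar\mu_i=\mathbb E[u_i'h(\Sigma)u_i\mid Y]$. We integrate by parts on the orthogonal group, a standard device for matrix integrals (see Collins et al., 2009).

For $i\ne j$, replace $(u_i,u_j)$ by $(u_i\cos\vartheta+u_j\sin\vartheta,\ u_j\cos\vartheta-u_i\sin\vartheta)$ in

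$$\int u_i'h(\Sigma)u_j\,\exp\Big(-\frac n2\sum_l\lambda_lu_l'\Sigma^{-1}u_l\Big)\,dO.$$

By Haar invariance, the integral does not depend on $\vartheta$. Differentiating at $\vartheta=0$ gives

$$h_j-h_i=n(\lambda_i-\lambda_j)\,\mathbb E\big[(u_i'h(\Sigma)u_j)(u_i'\Sigma^{-1}u_j)\mid Y\big].\tag{B.3}$$

Cauchy–Schwarz in $j$ then yields a constant $K$ such that, for all $n$, $i$, and $\eta>0$,

$$\frac1p\sum_j\frac{|h_i-h_j|}{|\lambda_i-\lambda_j|+\eta}\le\frac np\,\frac{\|h\|_\infty}{\underline h}\le K.\tag{B.4}$$

*Step 2: weak convergence.* Let $\bar\Theta_n:=\mathbb E[\Theta_n\mid Y]=p^{-1}\sum_i\delta_{\lambda_i}\otimes\bar\mu_i$. The law of $\Theta_n$ does not depend on $O$. By (R2), the integral of any bounded continuous function against $\bar\Theta_n$ thus converges in $L^1$ to its integral against $\Theta$. So every subsequence has a further subsequence along which $\bar\Theta_n\to\Theta$ weakly, almost surely. Fix such a subsequence and such an outcome.

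*Step 3: the bulk.* Suppose that, along some further subsequence, $\lambda_{i_n}\to x\in\mathcal B$ and $h_{i_n}\to b$. Move the absolute value in (B.4) outside the sum and pass to the limit. This gives

$$\Big|\int\frac{b-\int h\,d\mu_y}{|x-y|+\eta}\,dF(y)\Big|\le K\qquad\text{for all }\eta>0.$$

The map $y\mapsto\int h\,d\mu_y$ is bounded, and it is continuous at $x$. The density of $F$ is positive and continuous near $x$. Hence the integral diverges as $\eta\downarrow0$ unless $b=\int h\,d\mu_x$.

As $h$ was arbitrary, $\bar\mu_{i_n}\to\mu_x$ whenever $\lambda_{i_n}\to x\in\mathcal B$. It follows that $\Psi(\bar\mu_i)-\Psi(\mu_{\lambda_i})\to0$, uniformly over the eigenvalues in any compact subset of $\mathcal B$.

*Step 4: the null space.* If $c>1$, (B.3) shows that the $p-n$ null eigenvalues share a single measure $\bar\mu$. Every limit point of $(1-n/p)\,\delta_0\otimes\bar\mu$ is dominated by $\Theta$ and has mass $F(\{0\})$. Hence $\bar\mu\to\mu_0$.

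Compact subsets of $\mathcal B$, together with $\{0\}$, exhaust the mass of $F$. This proves (B.2), and by boundedness the expectations converge as well.

By Proposition 2.2, the weighted risk averaged over $O$ is at least $\mathbb E[p^{-1}\sum_i\Psi(\bar\mu_i)]$. Choose a nonrandom $O_n$ whose weighted risk is at least this number minus $1/n$, and put $\Sigma_n:=O_nD_nO_n'$. Subtracting $\sum_ka_k\mathcal L_*^{(k)}(H)$ and using (2.2) completes the proof. ∎

The matrices $D_n$ were fixed throughout, so the bound also applies to estimators that know them.

## C Proofs of the Results in Sections 4 and 5

### C.1 Theorem 4.1

The function $d\mapsto(1-\omega)f(d/B)+\omega f(A/d)$ is strictly convex in $\log d$. Its derivative with respect to $\log d$ is $(1-\omega)(d/B-1)-\omega(A/d-1)$, which vanishes at $d=\varphi_\omega$. At this minimizer,

$$\ell_{-1}(B,\varphi_\omega)=f(\varphi_\omega/B)=\psi_\omega(r),\qquad\ell_1(A,\varphi_\omega)=f(A/\varphi_\omega)=\psi_{1-\omega}(r).\tag{C.1}$$

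Since $\psi_{1/2}(r)=f(\sqrt{A/B})$, part b follows from Proposition B.2 with equal weights.

For part a, (2.3) gives $\ell(M,\sqrt{AB})\le f(\sqrt{A/B})$, with equality for $\mathcal L^{\pm1}$. Apply Proposition B.1. ∎

### C.2 Theorem 4.3

Let $\nu:=\omega(1-\omega)$, so that $r=\xi(1+\nu\xi)$. Differentiation gives

$$\frac{\psi_\omega'(r)}r=\frac{\omega^2}{(1+\omega\xi)(1+\nu\xi)(1+2\nu\xi)},$$

which is nonnegative and nonincreasing in $r$. By Theorem 3.3, $\sup_H\int\psi_\omega(r(w))\,dF=J_c(\omega)$. Together with Proposition B.1 and (C.1), this proves the first assertion.

Now let $\rho_-$ and $\rho_+$ be the regrets of an arbitrary sequence under $\mathcal L^{-1}$ and $\mathcal L^1$. Both are nonnegative by Proposition B.2. Apply that proposition to $H_N$ with weights $1-\omega$ and $\omega$, and let $N\to\infty$. This gives

$$(1-\omega)\rho_-+\omega\rho_+\ge(1-\omega)J_c(\omega)+\omega J_c(1-\omega)\qquad(0<\omega<1).$$

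The function $J_c$ is continuous, with $J_c(0)=0$. There are three cases.

- If $\rho_-\ge J_c(1)$, take $\omega=1$.
- If $0<\rho_-<J_c(1)$, choose $\omega\in(0,1)$ with $J_c(\omega)=\rho_-$. The display gives $\rho_+\ge J_c(1-\omega)$.
- If $\rho_-=0$, the display gives $\rho_+\ge J_c(1-\omega)$ for all $\omega\in(0,1)$. Hence $\rho_+\ge J_c(1)$, and we take $\omega=0$. ∎

### C.3 Theorem 4.2

Appendix C.2 shows that $\sup_H\Delta(H,c)=J_c(1/2)=\Delta(c)$. The minimax statement therefore follows from Theorem 4.1.

The substitution $q=\sqrt{1+c-2s}$ gives

$$\int_0^c\frac{\sqrt{1+c-2s}}{1-s}\,ds=\int_{\sqrt{1-c}}^{\sqrt{1+c}}\frac{2q^2\,dq}{q^2+1-c}=2\sqrt{1+c}-(2+\arcsin c)\sqrt{1-c}.$$

Also,

$$\int_0^c\log\frac{\sqrt{1+c-2s}}{1-s}\,ds=\frac c2+\frac{1+c}4\log(1+c)+\frac{3(1-c)}4\log(1-c).$$

These two integrals yield (4.2) and the limit as $c\uparrow1$.

Finally, $\Delta(c)=\int_0^1f\big(\sqrt{1+r(cy)}\big)\,dy$, where

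$$r(cy)=\frac c{1-cy}\cdot\frac{1-cy^2}{1-cy}.$$

This expression increases with $c$. It equals $c+O(c^2)$ uniformly in $y$ as $c\downarrow0$, which gives $\Delta(c)\sim c^2/8$. ∎

### C.4 Proposition 4.1

Take $H=H_N$. By (A.3) and $A/|\sigma|=1/|1-w|$, the variable $y=t/|\sigma|$ has, under $\mu_x$, a density of at most

$$\frac{c}{N(1-\sqrt c)\,(y-1)^2}.$$

For $|\alpha|<1$, both $|y^\alpha-1|(y-1)^{-2}$ and $|\log y|(y-1)^{-2}$ are integrable over $\{y>0:|y-1|>\delta\}$, for every $\delta>0$. Hence

$$M_\alpha(x)/|\sigma(x)|\longrightarrow1\quad\text{uniformly on the bulk as }N\to\infty.\tag{C.2}$$

By Theorem 3.2, the excess Inverse Stein and Stein losses of $M_\alpha$ therefore tend to

$$\frac1c\int_0^cf\Big(\frac1{1-s}\Big)\,ds=\Lambda(c)\qquad\text{and}\qquad\frac1c\int_0^cf\Big(\frac{1+c-2s}{1-s}\Big)\,ds=G(c).$$

For the second equality, note that the integrand differs from $f(1+c-2s)$ by the derivative of $-(c-s)[s+\log(1-s)]$, a function that vanishes at both endpoints.

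The arguments of $f$ in these two integrals have product $1+r(s)$, and they differ unless $s=c/2$. The strict convexity noted in Appendix C.1 gives $\Lambda(c)+G(c)>2\Delta(c)$. Moreover,

$$\Lambda(c)=\sum_{k\ge2}\frac{(k-1)\,c^k}{k(k+1)}>\sum_{k\ge2,\ k\text{ even}}\frac{c^k}{k(k+1)}=G(c).$$

Thus $\Lambda(c)>\Delta(c)$. Its divergence is clear from its definition, and part a is proved.

For part b, the function $g(w)=-f(1+c-2\operatorname{Re}w)$ is a concave function of $\operatorname{Re}w$, so Theorem 3.2 applies to it. The denominator is therefore at least $G(c)$, while the numerator is at most $J_c(\omega)$. Both bounds are approached along $H_N$. Finally, $1+r(s)\ge1/(1-s)\ge1$ on $[0,c]$, so $J_c(1)\ge\Lambda(c)>G(c)$. ∎

### C.5 Theorem 4.4

Finiteness for $\alpha,\beta\in[-1,1]$ follows from Theorem 4.2. For the converse, assume $\beta<\alpha$ and let

$$Q(y):=\tfrac12\inf_{d>0}\{\ell_\alpha(y,d)+\ell_\beta(1,d)\}.$$

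Then $Q(y)\to\infty$ as $y\to\infty$, since either $y/d\ge\sqrt y$ or $d\ge\sqrt y$. By scale invariance and Proposition B.2, for every $c\neq1$,

$$\Pi(\{\mathcal L^\alpha,\mathcal L^\beta\},c)\ge\sup_{H\in\mathcal H}\int Q(M_\alpha/M_\beta)\,dF.\tag{C.3}$$

For $0<b<1$, put $X^{(b)}(\sigma):=\sigma[1-b/(1-\sigma)]$. On the semicircle $\sigma=1+\sqrt b\,e^{i\phi}$ with $0<\phi<\pi$, this function equals $|\sigma|^2$. It therefore takes an open interval of positive values on $\mathbb C^+$.

*Case $\alpha>1$.* Take $H=\frac12(\delta_1+\delta_T)$ and let $T\to\infty$. Then $X\to(1-c/2)X^{(b)}$ with $b=c/(2-c)$. By Lemma A.1, for each $x$ in a fixed open interval, $\sigma(x)$ converges in $\mathbb C^+$ and the density of $F$ at $x$ has a positive limit.

By (A.3), $\mu_x(\{T\})\asymp1/T$. Thus $M_\alpha\asymp T^{1-1/\alpha}$. On the other hand, $M_\beta\asymp T^{1-1/\beta}$ if $\beta>1$, and $M_\beta\asymp1$ otherwise. So $M_\alpha/M_\beta\to\infty$ on this interval, and Fatou's lemma shows that (C.3) is infinite.

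*Case $\beta<-1$.* Take $H=\frac12(\delta_1+\delta_\varepsilon)$ and let $\varepsilon\downarrow0$. Now $X\to X^{(c/2)}$, and on a fixed interval $\mu_x(\{\varepsilon\})\asymp\varepsilon$. Thus $M_\beta\asymp\varepsilon^{1-1/|\beta|}$. On the other hand, $M_\alpha\asymp\varepsilon^{1-1/|\alpha|}$ if $\alpha<-1$, and $M_\alpha\asymp1$ otherwise. The conclusion follows as before. ∎

### C.6 Theorem 5.1

Given $\mu$, set

$$m_0:=\frac1{(c-1)A(\mu)},\qquad H(dt):=(1-1/c)(1+m_0t)\,\mu(dt).$$

Then $H$ has mass one and the same support as $\mu$. Also, $c\int m_0t/(1+m_0t)\,dH=(c-1)m_0A(\mu)=1$. By (3.1), $\mu_0=\mu$, which proves part a.

For part b, assume $\beta<\alpha$. Since $F(\{0\})=1-1/c$, part a and (C.3) reduce the claim to showing that $M_\alpha(\mu)/M_\beta(\mu)$ is unbounded over two-point laws.

If $\alpha>0$, take $\mu=(1-q)\delta_\varepsilon+q\delta_1$ with $0<q<1$ and let $\varepsilon\downarrow0$. For $\beta\le0$, the ratio tends to infinity. For $\beta>0$, it tends to $q^{1/\alpha-1/\beta}$, which is unbounded as $q\downarrow0$. If $\alpha\le0$, the map $t\mapsto1/t$ replaces $(\alpha,\beta)$ by $(-\beta,-\alpha)$, and $-\beta>0$, so the previous case applies. ∎
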